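\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Maximum entropy at given storage capacity forces hierarchy and Zipf's law in single layer binary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generative networks in which a fixed distribution over $n$ binary hidden units drives one trainable layer of sigmoid units. We ask how large the entropy of this distribution can be if the network must be able to reproduce any dataset of $K$ patterns, of any length, with vanishing error.

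For $K$ proportional to $n$ and at most $n+1$, the answer is $n-K/2+o(n)$ bits. It is attained by the Hierarchical Feature Model of Xie and Marsili at its critical point, padded with independent bits. Every distribution that attains it obeys Zipf's law to exponential accuracy, and is approximately hierarchical after a rotation of the hidden space. Distributions whose coding cost is self-averaging reach only $n-K+o(n)$ bits.

The proof rests on a counterpart of Cover's theorem for sets: if hyperplanes realise all dichotomies of $K$ subsets of the cube, the $k$-th largest has at most $2^{n-k+O(n^{13/14})}$ points. For random patterns of length $m\gg\log^2 n$ the bound on the entropy becomes $n-K/4+o(n)$, and equality again implies Zipf's law. This bound is attained when $\lim K/n<2$ and $m$ is polynomial in $n$.
\end{abstract}

\begin{quote}
``A place for everything, and everything in its place''\\
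\rightline{(Proverb)}
\end{quote}

Xie and Marsili~\cite{XM} proposed to model understanding as the act of filing data in a representation that exists before the data are seen. In their network the distribution $p(\bs)$ of $n$ binary hidden units is fixed, and only the weights to the visible layer are trained. They chose $p(\bs)$ by means of two postulates. The first is that features form a hierarchy, in which the presence of a feature says nothing about those below it. The second is the principle of maximal relevance~\cite{MR}, which asks that the number of states grow exponentially with their coding cost. The outcome is the Hierarchical Feature Model (HFM). It has a critical point, where it obeys Zipf's law, and their experiments indicate that the network works best near this point.

Why should a representation that has to serve for all data be hierarchical, or critical? The later derivation of the HFM as a renormalisation group fixed point~\cite{RG} also starts from ordered features. Other accounts of Zipf's law appeal to relevance itself~\cite{Cubero} or to latent variables~\cite{SNM}. These arguments do not involve what the network can generate.

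This paper derives both properties from a requirement on what the network can generate. We ask that, by a choice of weights alone, it be able to reproduce \emph{every} dataset of $K$ patterns. Among all distributions on $\{0,1\}^n$ that allow this, we look for those of maximal entropy. No order among the units and no functional form is assumed. When $K$ is proportional to $n$, each pattern turns out to cost half a bit of entropy, and the critical HFM pays exactly this price to leading order. Every other asymptotic optimum shares its Zipf statistics and, approximately, its nested geometry. A representation whose coding cost has no extensive fluctuations must pay twice as much.

The closest earlier results concern the capacity of linear readouts. Cover~\cite{Cover} showed that hyperplanes in $\R^n$ realise most dichotomies of up to about $2n$ points in general position; see~\cite{HB} for a recent extension to structured point sets. Gardner's method~\cite{Gardner} gives the capacity for randomly placed manifolds of a given shape~\cite{CLS}, including correlated ones~\cite{WSC}. Here the objects to be separated are arbitrary sets of exponentially many states, and we optimise over their shapes and positions. Families of sets with all dichotomies separable are called well-separated in discrete geometry~\cite{BHJ,Bergold}. We know of no earlier sharp bound on their sizes in the cube.

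Section~\ref{sec:setup} defines the problem, Section~\ref{sec:results} presents the results and Section~\ref{sec:proof} proves the geometric theorem behind them. The two longer derivations are in the Appendices.

\section{Fixed representations and their capacity}
\label{sec:setup}

A \emph{representation} is a distribution $p(\bs)$ on $\{0,1\}^n$. The \emph{coding cost} of a state is $E_\bs=-\log_2p(\bs)$. Its mean is the entropy $H[\bs]$, called resolution in~\cite{XM,MR}. The visible layer $\bx\in\{0,1\}^m$ is generated as in~\cite{XM}:
\begin{equation}
\label{eq:net}
p(\bx|\theta)=\sum_\bs p(\bs)\,p(\bx|\bs,\theta),\qquad
p(\bx|\bs,\theta)=\prod_{j=1}^m\frac{e^{h_j(\bs)x_j}}{1+e^{h_j(\bs)}},
\end{equation}
where $h_1,\dots,h_m$ are arbitrary affine functions and $\theta$ lists their coefficients. Entropies of discrete variables are in bits. The letter $C$ denotes absolute constants, which may change from line to line.

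\subsection{Storing arbitrary patterns}

Let $q$ be the empirical distribution of a dataset $\bx^{(1)},\dots,\bx^{(K)}$. The \emph{error} of $p$ on this dataset is the infimum over $\theta$ of the total variation distance between $p(\cdot|\theta)$ and $q$. We say that $p$ \emph{stores $K$ arbitrary patterns with error $\eps$} if its error is at most $\eps$ for every $m$ and every dataset of $K$ patterns in $\{0,1\}^m$.

This property has a geometric description. Call non-empty sets $A_1,\dots,A_K\subset\R^n$ \emph{shattered} if for every dichotomy $\sigma\in\{\pm1\}^K$ there is an affine function $f_\sigma$ with $\sigma_kf_\sigma>0$ on all of $A_k$, for each $k$. We refer to the $A_k$ as classes. By Radon's theorem there are at most $n+1$ of them.

\begin{lemma}
\label{lem:classes}
A representation stores $K$ arbitrary patterns with error $\eps$ if and only if there are disjoint sets $A_1,\dots,A_K\subset\{0,1\}^n$, the non-empty ones being shattered, such that
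\begin{equation}
\label{eq:pi}
\sum_{k=1}^K\pi_k\ge1-\eps,\qquad \pi_k=\min\{p(A_k),1/K\}.
\end{equation}
\end{lemma}

\begin{proof}
Given such sets and a dataset, take $h_j=\lambda f_\sigma$ with $\sigma_k=2x_j^{(k)}-1$. As $\lambda\to\infty$ every state of $A_k$ generates $\bx^{(k)}$, so the error is at most $\eps$.

Conversely, fix an integer $r$. Index the visible units by pairs $(\sigma,t)$ with $\sigma\in\{\pm1\}^K$ and $1\le t\le r$, and set $x^{(k)}_{\sigma,t}=(1+\sigma_k)/2$. Choose $\theta$ that reaches distance at most $\eps+1/r$, and put
\[
f_\sigma=\sum_{t=1}^rh_{\sigma,t},\qquad A_k=\{\bs:\ \sigma_kf_\sigma(\bs)>0\text{ for all }\sigma\}.
\]
These sets are disjoint and the non-empty ones are shattered. If $\bs\notin A_k$, then $\sum_t\sigma_kh_{\sigma,t}(\bs)\le0$ for some $\sigma$. Since the sigmoid is log-concave, this gives $p(\bx^{(k)}|\bs,\theta)\le2^{-r}$. Hence $p(\bx^{(k)}|\theta)\le p(A_k)+2^{-r}$ and $\sum_k\pi_k\ge1-\eps-1/r-K2^{-r}$. There are finitely many families of sets, so letting $r\to\infty$ proves the claim.
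\end{proof}

\subsection{The critical Hierarchical Feature Model}

Let $m_\bs=\max\{i:s_i=1\}$, with $m_\bs=0$ for the null state. The HFM is $p(\bs)\propto e^{-g\max\{m_\bs-1,0\}}$. At its critical point $g_c=\ln2$, each of the $n+1$ levels $\{m_\bs=k\}$ has probability $1/(n+1)$. The levels are shattered, because
\[
f_\sigma(\bs)=\sigma_0+\sum_{i=1}^n\sigma_i2^is_i
\]
has the sign $\sigma_{m_\bs}$. So the critical HFM stores $n+1$ arbitrary patterns with no error, which is the largest possible number.

For $K\le n+1$, put a critical HFM on $K-1$ units and let the other units be independent fair bits. This \emph{padded HFM} stores $K$ arbitrary patterns with no error, and
\begin{equation}
\label{eq:hfm}
H[\bs]=n-K+1+\log_2K+\frac{(K-1)(K-2)}{2K}=n-\frac K2+O(\log n).
\end{equation}
The obvious alternative activates at most one of the $K-1$ units at a time. It also stores $K$ patterns, but its entropy is only $n-K+O(\log n)$.

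\section{The trade-off between entropy and capacity}
\label{sec:results}

\subsection{Half a bit per pattern}

The $k$-th largest level of the HFM has $2^{n-k}$ states, for $k\le n$. Our main geometric result is that no shattered family does substantially better, at any rank.

\begin{theorem}
\label{thm:size}
If $A_1,\dots,A_K\subset\{0,1\}^n$ are shattered and $|A_1|\ge\dots\ge|A_K|$, then
\[
\log_2|A_k|\le n-k+Cn^{13/14}\qquad\text{for all }k.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The error term cannot be reduced to $o(\sqrt n)$.\footnote{Use $\pm1$ coordinates and a Hadamard matrix of large order $n+1$ whose first column is constant. In each row let $t=\lfloor\sqrt n/4\rfloor$ of the other entries vary freely, using no column more than $t+1$ times. This defines $n+1$ subcubes of size $2^t$. Choosing a point in the convex hull of each perturbs the matrix by at most $2(t+1)<\sqrt{n+1}$ in norm, so the points are affinely independent. Hence the convex hulls of complementary subfamilies are disjoint, and the subcubes are shattered.} The theorem implies that Eq.~(\ref{eq:hfm}) is optimal to leading order.

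\begin{theorem}
\label{thm:tradeoff}
If $p$ stores $K$ arbitrary patterns with error $\eps\le1/2$, then
\begin{align}
H[\bs]&\le n-\frac K2+\eps K+Cn^{13/14},\label{eq:H}\\
\Pr\{E_\bs\ge n-t\}&\le\frac{t+Cn^{13/14}}{K}+\eps\qquad\text{for all }t\ge0.\label{eq:tail}
\end{align}
\end{theorem}

\begin{proof}
Order the classes of Lemma~\ref{lem:classes} by decreasing size. At least $K/2$ are non-empty, so $K\le2(n+1)$. For these put $L_k=n-\log_2|A_k|$. Conditioning on the class that contains $\bs$, if any, gives
\begin{equation}
\label{eq:chain}
H[\bs]\le\log_2(K+1)+n-\sum_k\pi_kL_k .
\end{equation}
Now $L_k\ge k-Cn^{13/14}$ by Theorem~\ref{thm:size}, and $\sum_k\pi_kk\ge K/2-\eps K$ by Eq.~(\ref{eq:pi}). This proves Eq.~(\ref{eq:H}).

Let $k_0=t+Cn^{13/14}+2\log_2K$. The classes with $k>k_0$ contain at most $2^{n-t}/K$ states in all, so their states with $E_\bs\ge n-t$ have total probability at most $1/K$. By Eq.~(\ref{eq:pi}), the complement of these classes has probability at most $k_0/K+\eps$. This proves Eq.~(\ref{eq:tail}).
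\end{proof}

In particular, among HFMs with a fixed $g$, only the critical one stores a number of patterns proportional to $n$ with vanishing error. For $g<g_c$ the entropy is $n-O(1)$, which Eq.~(\ref{eq:H}) excludes. For $g>g_c$ one state has probability bounded away from zero, which Eq.~(\ref{eq:pi}) excludes.

\subsection{Optimal representations are critical and hierarchical}

\begin{theorem}
\label{thm:rigid}
Let $n\to\infty$ with $K/n\to\alpha>0$, and let $p=p_n$ store $K$ arbitrary patterns with error tending to zero. Then $\alpha\le1$. If $H[\bs]=n-K/2+o(n)$, the following hold.
\begin{enumerate}
\item[(a)] \emph{Zipf's law.} $E_\bs/n$ converges in law to the uniform distribution on $[1-\alpha,1]$. For each $u\in(1-\alpha,1)$, the number of states with $E_\bs\le un$ is $2^{un+o(n)}$.
\item[(b)] \emph{Hierarchy.} There are $\delta_n\to0$ and orthonormal bases $\mathbf e_1,\dots,\mathbf e_n$ of $\R^n$ such that, with probability at least $1-\delta_n$,
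\[
\sum_{i>E_\bs+\delta_nn}(\mathbf e_i\cdot\bs)^2\le\delta_nn .
\]
\end{enumerate}
If instead $(E_\bs-H[\bs])/n\to0$ in probability, then $H[\bs]\le n-K+o(n)$.
\end{theorem}

Part (b) says that there is one ordered list of features such that a state of cost $E$ essentially uses only the first $E$ of them. It does not follow from (a). If Zipf probabilities are assigned to the states at random, the sum in (b) is of order $n$ in every basis. We prove (b) in Appendix~\ref{app:flag}. The rest follows from Eq.~(\ref{eq:tail}) and the next lemma, with $\beta=\alpha$.

\begin{lemma}
\label{lem:zipf}
Let $\beta>0$ and suppose that $\limsup_n\Pr\{E_\bs\ge(1-c)n\}\le c/\beta$ for all $c>0$. Then $\beta\le1$ and $H[\bs]\le(1-\beta/2)n+o(n)$. Equality implies (a) with $\beta$ in place of $\alpha$. If $(E_\bs-H[\bs])/n\to0$ in probability, then $H[\bs]\le(1-\beta)n+o(n)$.
\end{lemma}

\begin{proof}
Taking $c=1$ gives $\beta\le1$. Since $\Pr\{E_\bs>n+t\}\le2^{-t}$, the variables $E_\bs/n$ are uniformly integrable and their limit laws live on $[0,1]$. By hypothesis each limit law is stochastically dominated by the uniform law on $[1-\beta,1]$. Its mean is therefore at most $1-\beta/2$, with equality only if the two laws coincide. If it is a point mass, the point is at most $1-\beta$.

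At most $2^{un}$ states have $E_\bs\le un$. In the case of equality, for each $\delta>0$ the states with $(u-\delta)n\le E_\bs\le un$ have total probability bounded away from zero. Their number is thus at least a constant times $2^{(u-\delta)n}$.
\end{proof}

\subsection{Random patterns}

The dataset used in Lemma~\ref{lem:classes} is adversarial and has exponentially many visible units. Zipf's law does not depend on either feature. For short random patterns the price per pattern is halved, as Cover's factor of two would suggest, and the optimum is again critical.

\begin{theorem}
\label{thm:random}
Let $n\to\infty$ with $K/n\to\alpha>0$ and $m/\log^2n\to\infty$. Draw $K$ independent uniform patterns from $\{0,1\}^m$. Suppose that, with probability at least $1/2$, the error of $p=p_n$ on them is at most $\eps_n$, where $\eps_n\to0$. Then $\alpha\le2$ and
\[
H[\bs]\le n-\frac K4+o(n).
\]
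Equality implies Theorem~\ref{thm:rigid}(a) with $\alpha/2$ in place of $\alpha$. If $\alpha<2$ and $m\le n^{O(1)}$, equality is attained by representations whose error is zero with probability tending to one.
\end{theorem}

The representations that attain the bound are hierarchies of blocks of units. The proof is in Appendix~\ref{app:random}.

\section{The size of shattered classes}
\label{sec:proof}

The difficulty in Theorem~\ref{thm:size} is that nothing is assumed about margins. As in the HFM, a readout may take values on exponentially many scales. We first use topology, which ignores scales, to find a class on which a large set of readouts is positive. We then show that this class is nearly flat in many directions, and that each such direction costs one bit.

We write $\Pi_U$ for the orthogonal projection on a subspace $U$, $\|\cdot\|_1$ for the sum of the singular values of a matrix, and $\|\cdot\|_{\rm HS}$ for its Hilbert--Schmidt norm. Let $\bz$ be a standard Gaussian vector in $\R^n$. The size of a set $T$ of unit vectors is measured by its Gaussian width, and the spread of a distribution $\nu$ along $U$ by a related quantity:
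\[
\omega(T)=\E\sup_{\bw\in T}\bw\cdot\bz,\qquad
\Omega_\nu(U)=\sup\big\|\Pi_U\,\E[\bs\bz^\top]\big\|_1 .
\]
The second supremum runs over all couplings of $\bs\sim\nu$ with $\bz$. On the cube $\Omega_\nu(U)\le n$, and we think of $\nu$ as flat along $U$ when $\Omega_\nu(U)=o(n)$.

\subsection{Readouts that survive linear constraints}

\begin{lemma}
\label{lem:BU}
Let $A_1,\dots,A_K$ be shattered, and let $F$ be a subspace of codimension at most $r<K$ in the space of affine functions. Then some $f\in F$ has a constant non-zero sign on each of at least $K-r$ classes.
\end{lemma}

\begin{proof}
Choose the $f_\sigma$ so that $f_{-\sigma}=-f_\sigma$. Identify the sphere $S^r$ with the polynomials $P$ of degree at most $r$ whose coefficient vector has unit norm. Such a $P$ has at most $r$ zeros, so the $(r+1)$-th smallest of $|P(1)|,\dots,|P(K)|$ is a positive number $c(P)$. Define
\[
\lambda_k=\frac{P(k)}{\max\{|P(k)|,c(P)\}},\qquad
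f_P=\sum_\sigma f_\sigma\prod_{k=1}^K\frac{1+\sigma_k\lambda_k}{2}.
\]
At least $K-r$ of the $\lambda_k$ equal $\pm1$. For each such $k$, $f_P$ is a convex combination of functions of sign $\lambda_k$ on $A_k$. The map $P\mapsto f_P$ is continuous and odd. By the Borsuk--Ulam theorem its image modulo $F$, which lies in a space of dimension at most $r$, contains zero.
\end{proof}

We shall impose random constraints. Let $\Gamma$ be a $d\times n$ matrix of independent standard Gaussians, and let $T$ be a closed set of unit vectors. Gordon's theorem~\cite{Gordon} gives $\E\min_{\bw\in T}|\Gamma\bw|\ge\sqrt{d-1}-\omega(T)$. If the right side is positive, Gaussian concentration shows that $\ker\Gamma$ meets $T$ with probability at most $\exp[-(\sqrt{d-1}-\omega(T))^2/2]$. Consequently, if $\ker\Gamma$ always meets a union of closed sets $T_1,\dots,T_j$, one of them has width at least $\sqrt{d-1}-\sqrt{2\ln j}$. For $d,j=O(n)$ this gives
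\begin{equation}
\label{eq:gordon}
\max_{k\le j}\ \omega(T_k)^2\ge d-O\big(\sqrt{n\log n}\big),
\end{equation}
where empty sets are ignored.

\subsection{Positive readouts make a class flat}

The next lemma allows a fraction $\eta$ of wrong signs, which is needed only for Theorem~\ref{thm:random}.\footnote{Isolating the linear term of a Hermite expansion is familiar from the theory of $K$-convexity~\cite{Pisier}. Weakly correlated Gaussians were used in~\cite{CR} to prove anti-concentration of inner products.}

\begin{lemma}
\label{lem:flat}
Let $\nu$ be a distribution on $\{0,1\}^n$. Let $T$ be a non-empty closed set of unit vectors $\bw$, each satisfying $\E_\nu(\bw\cdot\bs)^2\le R^2$ and $\nu\{\bw\cdot\bs<0\}\le\eta$. For $0<\rho\le1/5$ put
\[
\kappa=\rho+\frac{R\,(1+e^{3n\rho^2}\eta^{1/4})}{\rho\sqrt n}.
\]
Then there is a subspace $U$ of the span of $T$ with
\[
\dim U\ge\omega(T)^2-2\kappa^{1/3}n,\qquad\Omega_\nu(U)\le\kappa^{2/3}n .
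\]
\end{lemma}

\begin{proof}
Let $W(\bz)$ be a measurable maximiser of $\bw\cdot\bz$ over $T$, and put $Y=\E[W(\bz)\bz^\top]$. Then $\tr Y=\omega(T)$, and $\|Y\|_{\rm HS}\le1$ by Bessel's inequality. Take any coupling of $\bs\sim\nu$ with $\bz$, and put $X=\E[\bs\bz^\top]$. We claim that
\begin{equation}
\label{eq:orth}
\|Y^\top X\|_1\le\kappa\sqrt n .
\end{equation}

Choose an orthogonal matrix $O$ with $\tr(Y^\top XO^\top)=\|Y^\top X\|_1$. Let $\bz'=-\rho O\bz+\sqrt{1-\rho^2}\,\bz''$, where $\bz''$ is a standard Gaussian independent of $(\bs,\bz)$, and let $Z=W(\bz')\cdot\bs$. Expand $W$ and $\E[\bs\,|\,O\bz]$ in Hermite polynomials. Their $L^2$ norms are at most $1$ and $\sqrt n$, and the terms of degree $l$ contribute to $\E Z$ with a factor $(-\rho)^l$. The contribution of degree zero is $\E W\cdot\E\bs\le R$. Hence
\[
\E Z\le R-\rho\|Y^\top X\|_1+\rho^2\sqrt n .
\]

For a lower bound, compare with the law under which $\bz'$ is independent of $(\bs,\bz)$. Under that law $Z$ has second moment at most $R^2$ and is negative with probability at most $\eta$. The true law has a density $\Lambda(\bz,\bz')$ with respect to it. A Gaussian integral shows that the fourth moment of $\Lambda$ is
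\[
(1-\rho^2)^{-3n/2}(1-9\rho^2)^{-n/2}\le e^{12n\rho^2}.
\]
H\"older's inequality with exponents $4,2,4$ gives $\E Z\ge-e^{3n\rho^2}R\,\eta^{1/4}$. The two bounds prove Eq.~(\ref{eq:orth}).

Let $\tau=\kappa^{1/3}$, and let $U$ be spanned by the left singular vectors of $Y$ with singular value above $\tau/\sqrt n$. These lie in the span of $T$. By Cauchy--Schwarz,
\[
\omega(T)\le\|Y\|_1\le\sqrt{\dim U}+\tau\sqrt n .
\]
Since $0\le\omega(T)\le\sqrt n$, this gives the bound on $\dim U$. Finally $\Pi_U=DY^\top$ for a matrix $D$ of operator norm at most $\sqrt n/\tau$. By Eq.~(\ref{eq:orth}), $\|\Pi_UX\|_1\le\kappa n/\tau$ for every coupling.
\end{proof}

\subsection{Each flat direction costs one bit}

An affine subspace of codimension $d$ contains at most $2^{n-d}$ vertices of the cube, a fact usually credited to Odlyzko~\cite{Odlyzko}. We need an approximate version with the same constant.

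\begin{lemma}
\label{lem:bit}
For every distribution $\nu$ on $\{0,1\}^n$ and every subspace $U$,
\[
H(\nu)\le n-\dim U+9\sqrt{n\,\Omega_\nu(U)} .
\]
\end{lemma}

\begin{proof}
Write $d=\dim U$, $\Pi=\Pi_U$ and $\Omega=\Omega_\nu(U)$. For $t>0$ let $\by=t\Pi\bs+\bz'$, where $\bz'$ is an independent standard Gaussian. We bound the two terms of $H(\nu)=I(\bs;\by)+H[\bs|\by]$.

Let $I$ be the mutual information in nats. The relative entropy of $\by$ with respect to the standard Gaussian equals $\frac12(\E|\by|^2-n)-I$. Talagrand's transport inequality~\cite{Talagrand} provides a standard Gaussian $\bz$, coupled with $\by$, such that $\E|\by-\bz|^2$ is at most twice this quantity. Expanding the square gives $\E[\by\cdot\bz]\ge n+I$. Since $\E[\bz'\cdot\bz]\le n$,
\begin{equation}
\label{eq:info}
I\le t\,\E[\Pi\bs\cdot\bz]\le t\,\Omega .
\end{equation}

Next we show that
\begin{equation}
\label{eq:cond}
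H[\bs|\by]\le n-d+13n/t .
\end{equation}
Let $j=\lceil d-n/t\rceil$. If $j\le0$ there is nothing to prove. Otherwise we select $j$ units by volume sampling, as in~\cite{AB}. Let $\Pi[J]$ be the principal submatrix of $\Pi$ on a set $J$ of units. We have
\[
\sum_{|J|=j}\det\Pi[J]=\binom dj,\qquad
\sum_{|J|=j}\ \sum_{i\in J}\det\Pi[J\setminus i]=(n-j+1)\binom d{j-1}.
\]
When $\Pi[J]$ is invertible, the inner sum equals $\det\Pi[J]\,\tr\Pi[J]^{-1}$. So some $J$ of size $j$ has $\tr\Pi[J]^{-1}\le n^2/(d-j+1)\le nt$.

Given $\by$ and the units outside $J$, least squares estimates each $s_i$, $i\in J$, with a centred Gaussian error of variance $v_i$, where $\sum_iv_i=t^{-2}\tr\Pi[J]^{-1}\le n/t$. Rounding the estimate fails with probability at most $e^{-1/(8v_i)}$. The binary entropy of $u$ is at most $2\sqrt u$, so Fano's inequality leaves at most $2e^{-1/(16v_i)}\le12v_i$ bits in $s_i$. Hence $H[\bs|\by]\le n-j+12n/t$, which gives Eq.~(\ref{eq:cond}).

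Thus $H(\nu)\le n-d+13n/t+t\Omega/\ln2$, and it remains to optimise over $t$.
\end{proof}

In the setting of Lemma~\ref{lem:flat}, the last two lemmas combine into
\begin{equation}
\label{eq:key}
H(\nu)+\omega(T)^2\le n+11\kappa^{1/3}n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:size}}

We prove a slightly stronger statement, which will also yield the hierarchy.

\begin{proposition}
\label{prop:main}
Let $A_1,\dots,A_K\subset\{0,1\}^n$ be shattered, and let $\nu_k$ be uniform on $A_k$. Fix $1\le j\le K$ and a point $\by_l\in A_l$ for each $l>j$. Then there are $k\le j$ and a subspace $U$, orthogonal to all the $\by_l$, with
\[
\dim U\ge j-Cn^{13/14},\qquad\Omega_{\nu_k}(U)\le Cn^{6/7}.
\]
\end{proposition}

\begin{proof}
Let $\Delta=\lceil n^{13/14}\rceil$ and $d=j-2\Delta-2$. We may assume that $n$ is large and $d\ge1$, since otherwise $U=\{0\}$ works. Put $R^2=2n^2/\Delta^2$. For $k\le j$, let $T_k$ be the set of unit vectors $\bw$ that are orthogonal to all the $\by_l$ and satisfy $\bw\cdot\bs\ge0$ on $A_k$ and $\E_{\nu_k}(\bw\cdot\bs)^2\le R^2$.

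The matrix $M=\sum_{k\le j}\E_{\nu_k}[\bs\bs^\top]$ has trace at most $2n^2$. Given any $d\times n$ matrix $\Gamma$, consider the functions $\bw\cdot\bs$ with $\bw\in\ker\Gamma$ orthogonal to the $\by_l$ and to the top $\Delta$ eigenvectors of $M$. Their codimension among affine functions is at most
\[
1+d+(K-j)+\Delta=K-\Delta-1 .
\]
By Lemma~\ref{lem:BU} one of them has a constant non-zero sign on each of $\Delta+1$ classes. All these classes have index at most $j$, because the function vanishes at each $\by_l$. Normalise $|\bw|=1$. Then $\bw^\top M\bw\le2n^2/\Delta$, so at most $\Delta$ indices $k\le j$ have $\E_{\nu_k}(\bw\cdot\bs)^2>R^2$. Therefore $\bw$ or $-\bw$ lies in some $T_k$.

So $\ker\Gamma$ always meets $\bigcup_kT_k$, and Eq.~(\ref{eq:gordon}) gives a $k$ with $\omega(T_k)^2\ge j-C\Delta$. Apply Lemma~\ref{lem:flat} to $T_k$ with $\eta=0$ and $\rho=n^{-3/14}$. Since $R\le\sqrt2\,n^{1/14}$, we have $\kappa\le3n^{-3/14}$, and both bounds follow.
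\end{proof}

When the classes are ordered by size, Proposition~\ref{prop:main} and Lemma~\ref{lem:bit} give
\[
\log_2|A_j|\le\log_2|A_k|=H(\nu_k)\le n-j+Cn^{13/14}.
\]
This proves Theorem~\ref{thm:size}.

\section{Discussion}

\subsection{Postulates and consequences}

For the network of Eq.~(\ref{eq:net}), with an extensive number of arbitrary patterns, the ingredients of the HFM reappear to leading order as consequences of maximum entropy.

\begin{description}
\item[Maximal relevance] The exponential growth of the number of states with their coding cost is Theorem~\ref{thm:rigid}(a). The rate is forced as well, and it is the critical one.
\item[Hierarchy] An order among features is not part of the problem, yet every optimum has one, by Theorem~\ref{thm:rigid}(b). The features may be linear combinations of units.
\item[Maximal ignorance] Typical states of cost about $E$ number $2^{E+o(n)}$ and lie near a subspace of dimension $E+o(n)$. To exponential accuracy, they are as many as the vertices that a subspace of this dimension can contain.
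\item[Criticality] Extensive fluctuations of the coding cost have a definite value. They reduce the price of a pattern from one bit to half a bit.
\end{description}

\subsection{Outlook}

Our results concern the existence of weights in a single layer. They do not say that training finds them, and the readouts we used for the HFM span exponentially many scales. It would be interesting to find the trade-off under a margin constraint.

Three questions remain within the present setting. The optimal error term in Theorem~\ref{thm:size} lies between $\sqrt n$ and $n^{13/14}$. We have proved that the hierarchy is forced for arbitrary patterns, but not for random ones. Finally, we do not know whether $n+1$ shattered classes always satisfy $\prod_k|A_k|\le2^{n(n-1)/2}$, the value for the HFM. Theorem~\ref{thm:size} gives this up to a factor $2^{o(n^2)}$. The exact inequality would be a Boolean analogue of Gerstenhaber's bound $n(n-1)/2$ on the dimension of a space of nilpotent matrices~\cite{Gerst}, where triangular structures are also extremal.

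\begin{thebibliography}{99}
\bibitem{XM} R.~Xie and M.~Marsili. A simple probabilistic neural network for machine understanding. arXiv:2210.13179.
\bibitem{MR} M.~Marsili and Y.~Roudi. Quantifying relevance in learning and inference. \emph{Phys. Rep.} 963, 2022.
\bibitem{RG} C.~Orientale Caputo, E.~Seiffert, E.~Frausin and M.~Marsili. Absolute abstraction: a renormalisation group approach. arXiv:2407.01656.
\bibitem{Cubero} R.~J. Cubero, J.~Jo, M.~Marsili, Y.~Roudi and J.~Song. Statistical criticality arises in most informative representations. \emph{J. Stat. Mech.} 063402, 2019.
\bibitem{SNM} D.~J. Schwab, I.~Nemenman and P.~Mehta. Zipf's law and criticality in multivariate data without fine-tuning. \emph{Phys. Rev. Lett.} 113, 068102, 2014.
\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 1965.
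\bibitem{HB} K.~H\"aberle and H.~B\"olcskei. Function-counting theory for low-dimensional data structures. arXiv:2607.01010.
\bibitem{Gardner} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21, 1988.
\bibitem{CLS} S.~Chung, D.~D. Lee and H.~Sompolinsky. Classification and geometry of general perceptual manifolds. \emph{Phys. Rev. X} 8, 031003, 2018.
\bibitem{WSC} A.~J. Wakhloo, T.~J. Sussman and S.~Chung. Linear classification of neural manifolds with correlated variability. arXiv:2211.14961.
\bibitem{BHJ} I.~B\'ar\'any, A.~Hubard and J.~Jer\'onimo. Slicing convex sets and measures by a hyperplane. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{Bergold} H.~Bergold, D.~Bertschinger, N.~Grelier, W.~Mulzer and P.~Schnider. Well-separation and hyperplane transversals in high dimensions. arXiv:2209.02319.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
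\bibitem{Pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{CR} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Odlyzko} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory A} 47, 1988.
\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{AB} H.~Avron and C.~Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.
\bibitem{Gerst} M.~Gerstenhaber. On nilalgebras and linear varieties of nilpotent matrices, I. \emph{Amer. J. Math.} 80, 1958.
\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory A} 13, 1972.
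\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.
\bibitem{Furedi} Z.~F\"uredi. Random polytopes in the $d$-dimensional cube. \emph{Discrete Comput. Geom.} 1, 1986.
\bibitem{Stanley} R.~P. Stanley. An introduction to hyperplane arrangements. In \emph{Geometric Combinatorics}, IAS/Park City Math. Ser. 13, 2007.
\end{thebibliography}

\appendix

\section{The hierarchy of an optimal representation}
\label{app:flag}

We prove Theorem~\ref{thm:rigid}(b). Take the non-empty classes of Lemma~\ref{lem:classes}, ordered by decreasing size. There are $K-o(n)$ of them, and $\sum_k|p(A_k)-1/K|\to0$. Let $k(\bs)$ be the index of the class of $\bs$, which is defined with probability $1-o(1)$.

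By Theorem~\ref{thm:size}, $E_\bs\le n-k(\bs)+o(n)$ with probability $1-o(1)$. Indeed, the states of $A_k$ with $E_\bs>\log_2|A_k|+2\log_2n$ have total probability at most $n^{-2}$. By part (a), $E_\bs/n$ and $1-k(\bs)/n$ have the same limit law. Hence
\begin{equation}
\label{eq:level}
E_\bs=n-k(\bs)+o(n)\qquad\text{with probability }1-o(1).
\end{equation}

Optimality and Eq.~(\ref{eq:chain}) give $\sum_k(L_k-k)\le o(n^2)$. Each term is at least $-o(n)$, and $L_k$ is non-decreasing. So for fixed $t\in(0,\alpha)$ and $j=\lfloor tn\rfloor$ we have $L_j=j+o(n)$. We first find one subspace that nearly contains most of the classes beyond $j$.

\paragraph{The flat subspace is essentially unique.}
For $l>j$ draw $\by_l$ independently from $p(\cdot|A_l)$, choosing any point of $A_l$ if $p(A_l)=0$. Proposition~\ref{prop:main} assigns a pair $(k,U)$ to each outcome. Some value of $k$ occurs on an event $\mathcal G$ of probability at least $1/j$. Let $U_0$ be the subspace of one fixed outcome in $\mathcal G$, and let $U$ be that of any outcome in $\mathcal G$. Write $\Omega=\Omega_{\nu_k}$.

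Fix $\delta>0$, and let $U'\subset U^\perp$ be spanned by the left singular vectors of $\Pi_{U^\perp}\Pi_{U_0}$ with singular value at least $\delta$. Then $\Pi_{U'}=D(\Pi_{U_0}-\Pi_{U_0}\Pi_U)$ for a matrix $D$ of operator norm at most $1/\delta$. Hence
\[
\Omega(U\oplus U')\le\Omega(U)+\frac{\Omega(U_0)+\Omega(U)}{\delta}=o(n).
\]
By Lemma~\ref{lem:bit}, $\dim U+\dim U'\le L_k+o(n)\le j+o(n)$. Since $\dim U\ge j-o(n)$, we get $\dim U'=o(n)$. As $\delta$ is arbitrary, $\|\Pi_{U_0}\Pi_{U^\perp}\|_{\rm HS}=o(\sqrt n)$, uniformly on $\mathcal G$.

Let $Q$ be the matrix with columns $\by_l$. Then $Q=\Pi_{U^\perp}Q$ and $\|Q\|_{\rm HS}=O(n)$, so
\begin{equation}
\label{eq:nuc}
\|\Pi_{U_0}Q\|_1\le\|\Pi_{U_0}\Pi_{U^\perp}\|_{\rm HS}\,\|Q\|_{\rm HS}=o(n^{3/2})\qquad\text{on }\mathcal G .
\end{equation}

\paragraph{The small classes lie near one subspace.}
Fix $\delta>0$. Call an index $l>j$ \emph{far} from a subspace $V$ if $\Pr\{\dist(\by_l,V)>\delta\sqrt n\}>\delta$. We claim that, for large $n$, some $V$ with $\dim V\le\dim U_0^\perp+\delta n$ has at most $\delta n$ far indices.

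Suppose not. Reveal $\lfloor\delta n\rfloor$ of the $\by_l$ one at a time. At each step let $V$ be spanned by $U_0^\perp$ and the points revealed so far, and choose an unrevealed index that is far from $V$. The new point is at distance more than $\delta\sqrt n$ from $V$ with conditional probability more than $\delta$. Except with exponentially small probability, the successive distances therefore sum to at least $\delta^3n^{3/2}/2$.

These distances are the Gram--Schmidt lengths of the corresponding columns of $\Pi_{U_0}Q$. Their sum is the inner product of $\Pi_{U_0}Q$ with a partial isometry, so it is at most $\|\Pi_{U_0}Q\|_1$. This contradicts Eq.~(\ref{eq:nuc}), because $\Pr(\mathcal G)\ge1/j$.

Letting $\delta\to0$ slowly, we obtain subspaces $V^t$ with $\dim V^t\le(1-t)n+o(n)$ and the following property. With probability $1-o(1)$, either $k(\bs)\le tn$ or $\dist(\bs,V^t)=o(\sqrt n)$.

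\paragraph{The subspaces can be nested.}
Fix $\delta>0$. Put $V_0=\R^n$, and put $V_i=\Pi_{V_{i-1}}V^{i\delta}$ for $0<i\delta<\alpha$. Then $V_i\subset V_{i-1}$, $\dim V_i\le(1-i\delta)n+o(n)$, and
\[
\dist(\bs,V_i)\le\dist(\bs,V_{i-1})+\dist(\bs,V^{i\delta}).
\]
Let $i$ be the largest of these indices with $i\delta n<k(\bs)$. With probability $1-o(1)$, $\bs$ is within $o(\sqrt n)$ of $V_i$, and $\dim V_i\le E_\bs+\delta n+o(n)$ by Eq.~(\ref{eq:level}). Choose an orthonormal basis whose initial segments span the $V_i$. Letting $\delta\to0$ slowly completes the proof.

\section{The trade-off for random patterns}
\label{app:random}

\subsection{Most dichotomies, with few errors}

We use the Sauer--Shelah lemma~\cite{Sauer}: a subset of $\{\pm1\}^j$ with more than $\sum_{i<r}\binom ji$ elements takes all $2^r$ values on some $r$ coordinates.

\begin{proposition}
\label{prop:robust}
Let $n\to\infty$ and $j=O(n)$, and let $\nu_1,\dots,\nu_j$ be distributions on $\{0,1\}^n$. Suppose that for $2^{j-o(n)}$ dichotomies $\sigma$ there is an affine $f_\sigma$ with $\sum_k\nu_k\{\sigma_kf_\sigma\le0\}=o(n)$, uniformly in $\sigma$. Then $\min_kH(\nu_k)\le n-j/2+o(n)$.
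\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. We prove the bound with an extra term $17\delta n$, so we may assume $j\ge14\delta n$. Choose constants $R$, $u$ and $\eta$ with
\[
R^2\ge\frac j{\delta^2n},\qquad u=\frac{4R}{\delta^3},\qquad\eta=e^{-12u^2}.
\]
Let $T_k$ be the closed set of unit vectors with $\E_{\nu_k}(\bw\cdot\bs)^2\le R^2$ and $\nu_k\{\bw\cdot\bs<0\}\le\eta$. With $\rho=u/\sqrt n$ we have $\kappa\le\delta^3$ for large $n$. If $T_k$ is non-empty, Eq.~(\ref{eq:key}) gives
\begin{equation}
\label{eq:keyrobust}
H(\nu_k)\le n-\omega(T_k)^2+11\delta n .
\end{equation}
Draw independently a sample $B_k$ of $N$ points from each $\nu_k$, where $N$ is a large constant.

\emph{Few samples mislead.} Say that $B_k$ misleads $\bw$ if $\bw\cdot\bs$ has a constant non-zero sign on $B_k$, although both signs have $\nu_k$-probability above $\eta$. We claim that, with probability $1-o(1)$, no $\bw$ is misled by $\delta n$ samples.

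This is the double sampling argument of~\cite{VC}. Draw second samples $B_k'$ of size $N$. If $B_k$ misleads $\bw$ and $N$ is large, then with probability at least $3/4$ the sample $B_k'$ has at least $\eta N/2$ points of the opposite sign. So if some $\bw$ is misled $\delta n$ times, then with probability at least $1/2$ this discrepancy occurs for at least $\delta n/2$ indices.

Now condition on the $2Nj$ points, and swap corresponding points of $B_k$ and $B_k'$ at random. By the Sauer--Shelah lemma, the half-spaces $\{\bw\cdot\bs>0\}$ cut the points in at most $(2eNj/n)^n$ ways. For each cut the discrepancies occur independently, each with probability at most $2^{1-\eta N/2}$. The probability that the claim fails is thus at most
\[
2\,(2eNj/n)^n\,2^j\,2^{(1-\eta N/2)\delta n/2},
\]
which tends to zero if $N$ is large enough.

\emph{Half of the samples are shattered.} For each of the given $\sigma$, the expected number of samples on which $f_\sigma$ makes an error is $o(n)$. By Markov's inequality, with probability at least $1/2$, half of these $f_\sigma$ err on only $o(n)$ samples. Fix samples with this property and the previous one. There are $2^{o(n)}$ choices for the set of samples with errors. Hence there are $j-o(n)$ samples on which $2^{j-o(n)}$ distinct dichotomies are realised exactly. By the Sauer--Shelah lemma and Hoeffding's bound on binomial sums, at least $j/2-\delta n$ of the samples form a shattered family.

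\emph{Some $T_k$ is wide.} Let $d=\lfloor j/2-6\delta n\rfloor$, and let $\Gamma$ be any $d\times n$ matrix. Consider the functions $\bw\cdot\bs$ with $\bw\in\ker\Gamma$ orthogonal to the top $\lfloor\delta n\rfloor$ eigenvectors of $M=\sum_k\E_{\nu_k}[\bs\bs^\top]$. By Lemma~\ref{lem:BU} one of them, with $|\bw|=1$, has a constant non-zero sign on each of at least $4\delta n-1$ samples. Fewer than $\delta n$ of these mislead $\bw$. Since $\bw^\top M\bw\le j/\delta$, at most $\delta n$ indices have $\E_{\nu_k}(\bw\cdot\bs)^2>R^2$. So $\bw$ or $-\bw$ lies in some $T_k$. By Eq.~(\ref{eq:gordon}) some $k$ has $\omega(T_k)^2\ge d-o(n)$, and Eq.~(\ref{eq:keyrobust}) concludes the proof.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:random}}

The network may divide the hidden states into classes differently for each dataset. We show that one division must serve for many dichotomies. We may assume $\eps_n>0$.

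\paragraph{Removing the output noise.}
Let $r=\lceil3\log_2K\rceil$. With probability $1-o(1)$, the patterns have distinct prefixes of length $r$ and pairwise Hamming distances at least $m/3$. So with probability at least $1/3$ this holds and some $\theta$ reaches distance at most $2\eps_n$ from $q$. Call such a dataset successful.

For a successful dataset let $\bx(\bs)$ be the mode of $p(\cdot|\bs,\theta)$ whose components are the threshold functions $1\{h_j(\bs)>0\}$. Outside a set of states of probability $2\sqrt{\eps_n}$, the distribution $p(\cdot|\bs,\theta)$ gives mass at least $1-\sqrt{\eps_n}$ to the patterns. For such $\bs$ the mode has probability at least $1/(2K)$. The outputs being independent, their expected Hamming distance from the mode is then at most $\ln(2K)$. So mass $1-o(1)$ lies at distance less than $m/6$ from the mode. This ball contains at most one pattern, which must therefore have mass $1-o(1)$ and be the mode. It follows that the law of $\bx(\bs)$ is within $o(1)$ of $q$, uniformly over successful datasets.

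\paragraph{Fixing the classes.}
Threshold functions have VC dimension $n+1$. By Haussler's packing bound~\cite{Haussler}, there is a family $\mathcal N$ of $2^{O(n\log n)}$ Boolean functions such that each threshold function differs from one of them with $p$-probability at most $1/n$. Approximate the first $r$ components of $\bx(\bs)$ in this way by $\phi\in\mathcal N^r$. Let $A_k$ be the set of states for which $\phi(\bs)$ is the prefix of $\bx^{(k)}$. Then, for a fixed sequence $\gamma_n\to0$,
\begin{equation}
\label{eq:fixed}
\sum_k\Big|p(A_k)-\frac1K\Big|\le\gamma_n,\qquad
\sum_k\Pr\{\bs\in A_k,\ \bx(\bs)\ne\bx^{(k)}\}\le\gamma_n .
\end{equation}

By averaging, we can fix the prefixes and $\phi$, and hence the classes, so that the remaining $m-r$ columns of the dataset lead to success with this $\phi$ with probability at least $|\mathcal N|^{-r}/3$. Let $\mathcal S$ be the set of dichotomies of these classes that some threshold function realises with error probability at most $\gamma_n$. The columns are independent and uniform, and on success they all lie in $\mathcal S$. Therefore
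\[
\big(2^{-K}|\mathcal S|\big)^{m-r}\ge|\mathcal N|^{-r}/3 .
\]
Since $m/\log^2n\to\infty$, this gives $|\mathcal S|\ge2^{K-o(n)}$.

\paragraph{The tail of the coding cost.}
Fix $c,\delta>0$, and let $G=\{\bs:E_\bs\ge(1-c)n\}$. Let $I$ be the set of $k$ with $p(A_k\cap G)\ge\delta/K$, and for these put $\nu_k=p(\cdot|A_k\cap G)$. Every atom of $\nu_k$ is at most $2^{-(1-c)n}K/\delta$, so $H(\nu_k)\ge(1-c)n-o(n)$.

The set $\mathcal S$ has at least $2^{|I|-o(n)}$ restrictions to $I$. Each is realised with errors that sum to at most $K\gamma_n/\delta=o(n)$ under the $\nu_k$. Proposition~\ref{prop:robust} gives $|I|\le2cn+o(n)$. By Eq.~(\ref{eq:fixed}),
\[
p(G)\le\frac{|I|}K+\delta+o(1)\le\frac{2c}\alpha+\delta+o(1).
\]
As $\delta$ is arbitrary, Lemma~\ref{lem:zipf} applies with $\beta=\alpha/2$. This proves the two bounds and the statement about equality.

\subsection{A hierarchy of blocks}

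Let $b=\lfloor\sqrt n\rfloor$, $\delta=n^{-1/8}$ and $N=\lfloor2(1-\delta)b\rfloor$. We first find $N$ codewords in $\{0,1\}^b$ for which almost every dichotomy is realised by a linear function. Results of this kind go back to~\cite{Furedi}; we need one with a small failure probability.

Call a subset $S$ of the codewords \emph{free} if it is linearly independent and remains so when any one further codeword is added. Draw the codewords independently and uniformly. Any $l$ of them are dependent with probability at most $2^{l-b}$, since a subspace of dimension $i$ contains at most $2^i$ vertices. A uniformly random subset has more than $(1-\delta/2)b$ elements with probability at most $e^{-\delta^2b/4}$. So for some choice of codewords the fraction of subsets that are not free is at most
\[
\zeta=e^{-\delta^2b/4}+N2^{1-\delta b/2},
\]
which decays faster than any power of $n$. These codewords are distinct and non-zero, since otherwise most subsets would not be free.

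By the theorems of Zaslavsky and Whitney~\cite{Stanley}, the number of dichotomies realised by linear functions equals the number of subsets that contain no broken circuit. Here a broken circuit is a minimal dependent set with its last element removed. A free subset contains none. So a fraction at least $1-\zeta$ of the dichotomies is realised.

Now take $B=\lceil K/N\rceil$ disjoint blocks of $b$ units. They fit because $Bb=K/2+o(n)$ and $\alpha<2$. For a block $t$ and a codeword $\mathbf v$, define a class by setting block $t$ equal to $\mathbf v$, setting the later blocks to zero, and leaving all other units free. These classes are disjoint. Keep $K$ of them, give each probability $1/K$, and make $p$ uniform within each. Then
\[
H[\bs]=n-\frac{Bb}2+o(n)=n-\frac K4+o(n).
\]

Suppose that a dichotomy of the classes is realised within each block $t$ by a linear function $f_t$ of that block. Then $\sum_t\lambda^tf_t$ realises it on all classes once $\lambda$ is large. This happens for all $m$ columns of a random dataset with probability at least $1-mB\zeta$, which tends to one for $m\le n^{O(1)}$. On that event the error is zero, as in Lemma~\ref{lem:classes}. This completes the proof of Theorem~\ref{thm:random}.

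\end{document}
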